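\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm, enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Stable Matchings in Several Noncrossing Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Men lie on one line and women on a parallel line, and each person has a strict, possibly incomplete, preference list. Ruangwises and Itoh proved that there is always a noncrossing matching in which every blocking pair crosses a matched edge. We determine how far this extends when some crossings are permitted. Among the restrictions on a matching given by permutation classes, only three guarantee the corresponding form of stability: no two edges cross, every two edges cross, and no restriction at all. In particular, the guarantee fails for $k$ noncrossing layers whenever $k\ge2$. We then find the exact number of layers needed to repair it. Call a matching \textit{$k$-stable} if every blocking pair crosses $k$ pairwise crossing edges of the matching. Every instance has a $k$-stable matching with at most $2k$ layers, and for every $k\ge2$ some instance requires $2k$ layers. Moreover, for all fixed $k\ge2$ and $k\le K<2k$, deciding whether there is a $k$-stable matching with at most $K$ layers is NP-complete.
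\end{abstract}

\section{Introduction}
In the stable marriage problem, each of $n$ men and $n$ women ranks some people of the opposite gender. A \textit{blocking pair} of a matching consists of a man and a woman who would both rather be with each other than keep their current situation. Gale and Shapley \cite{gale} showed that there is always a \textit{stable matching}, one without blocking pairs.

Ruangwises and Itoh \cite{ri} gave the problem a geometric form. The men and the women lie on two parallel lines, and matched pairs are joined by segments that may not cross, like bridges over a river. A blocking pair counts only if its own bridge could be built. A noncrossing matching with no such pair is a \textit{weakly stable noncrossing matching} (WSNM), and they showed that one always exists.

Thus stability can be achieved both when crossings are free and when they are forbidden. In this paper, we study the cases in between. For example, bridges may be built at $k$ different heights, or wires placed on $k$ layers of a board, so that the matching has to be a union of $k$ noncrossing matchings. The cases $k=1$ and $k=n$ are the two theorems above, and one might expect a common generalization. We show that there is none, and that the number of layers needed to recover stability is exactly $2k$ for every $k\ge2$.

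\subsection{Related Work}
The algorithm of Ruangwises and Itoh \cite{ri} finds a WSNM in $O(n^2)$ time. Hamada, Miyazaki, and Okamoto \cite{hamada} later answered two of their questions. They gave an $O(n^4)$ algorithm for a largest WSNM, and an $O(n^2)$ algorithm to decide whether some stable matching is noncrossing. They also showed that one version of the latter problem becomes NP-complete when the lists have ties. Both papers allow no crossings in the matching. We know of no earlier work on weak stability with a limited amount of crossing.

Stable matchings under other constraints have been studied widely, and they often fail to exist. Kamada and Kojima \cite{kamada} considered constraints on the numbers of people assigned to institutions. Such constraints cannot express crossings, since two matchings of the same people may cross differently. One response to nonexistence is to exceed the constraints by a bounded amount, as Nguyen and Vohra \cite{nguyen} did for markets with couples and Kawase and Iwasaki \cite{kawase} did for budgets. Our use of extra layers is in a similar spirit.

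Two of our tools have precedents elsewhere. The arrangement of people into levels in Section \ref{sec:obs} adapts the arched leveled-planar drawings of Heath and Rosenberg \cite{heath}, and their relation to drawings on two lines shown by Dujmovi\'c, P\'or, and Wood \cite{dpw}. Our reduction passes through noncrossing paths in a layered network, a setting in which Alt\i nel et al. \cite{altinel} proved a minimum cost flow problem NP-hard. We prove directly everything that we need about both tools.

\subsection{Our Contribution}
All our results concern strict and possibly incomplete lists.

First, we consider every restriction that depends only on the relative order of the endpoints of the matched edges, is preserved by deleting edges, and allows a single edge. These restrictions are the permutation classes. We prove that the theorem of Gale and Shapley, the theorem of Ruangwises and Itoh, and the mirror image of the latter are the only existence theorems among them (Theorem \ref{thm:class}). So existence fails for any fixed number $k\ge2$ of layers, and for any fixed positive bound on the number of crossings, in total or per edge.

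Second, we let the matching use $K\ge k$ layers, while a blocking pair still counts only if it would not be one of $k+1$ pairwise crossing edges. We show that $K=2k$ always suffices. Our main construction shows that $K=2k-1$ does not suffice for any $k\ge2$, even with lists of length at most three (Theorem \ref{thm:layers}). The number of layers needed for $k=1,2,3,4,\dots$ is therefore
\[
1,\ 4,\ 6,\ 8,\ \dots,
\]
and the case of Ruangwises and Itoh is the only one in which $2k$ can be improved.

Third, for all fixed $K\ge k$ for which existence is not guaranteed, we prove that deciding existence is NP-complete (Theorem \ref{thm:np}). This includes $K=k=2$, the direct analogue of a WSNM with two layers.

\section{Preliminaries}
The men $m_1,\dots,m_n$ lie on a vertical line from top to bottom, and the women $w_1,\dots,w_n$ lie likewise on a parallel line. Acceptability is mutual, and an \textit{edge} is an acceptable pair. Everyone prefers an acceptable partner to being unmatched. When a construction has unequal numbers of men and women, we add people with empty lists and ignore them.

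An edge $e\notin M$ \textit{blocks} a matching $M$ if each of its endpoints prefers the other endpoint to his or her situation in $M$. We write $M\oplus e$ for the matching obtained by deleting the edges of $M$ at the endpoints of $e$ and adding $e$. We use three known facts.
\begin{itemize}
\item A stable matching exists and can be found in $O(n^2)$ time \cite{gale,gusfield}.
\item All stable matchings of an instance have the same size \cite{gale2}.
\item A WSNM exists and can be found in $O(n^2)$ time \cite{ri}.
\end{itemize}

For $e=(m_i,w_x)$ and $f=(m_j,w_y)$, write $e\prec f$ if $i<j$ and $x>y$. This is a strict partial order, and two edges \textit{cross} if they are comparable. Edges with a common endpoint do not cross. A \textit{twist} is a set of pairwise crossing edges, and the \textit{width} of a set of edges is the size of its largest twist. A partial order whose longest chain has $k$ elements splits into $k$ antichains \cite{mirsky}. Hence the width of a matching is the least number of noncrossing layers into which it can be split.

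The \textit{pattern} of a matching is the permutation $\pi$ such that the $i$th matched man from the top is matched with the $\pi(i)$th matched woman from the top. A \textit{class} is a set $\C$ of permutations that contains the permutation of length one, and that contains the patterns of all subsets of a matching whenever it contains the pattern of that matching. A matching is \textit{allowed} if its pattern is in $\C$.

\begin{definition}
An allowed matching $M$ is \textit{weakly stable for $\C$} if there is no edge $e$ such that $e$ blocks $M$ and $M\oplus e$ is allowed.
\end{definition}

For the class of all permutations this is a stable matching. For the class of increasing permutations it is a WSNM.

\begin{definition}
The \textit{depth} of an edge $e$ with respect to a matching $M$ is the width of the set of edges of $M$ that cross $e$. The matching $M$ is \textit{$k$-stable} if every edge that blocks $M$ has depth at least $k$.
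\end{definition}

If $M$ has width at most $k$, then $M\oplus e$ has width greater than $k$ exactly when $e$ has depth at least $k$. So the weakly stable matchings with $k$ layers are exactly the $k$-stable matchings of width at most $k$. In particular, a WSNM is a $1$-stable matching of width at most $1$.

\section{Classes That Guarantee Stability}
We first treat the classes in which two edges may be either crossing or noncrossing.

\begin{lemma}\label{lem:class1}
Suppose that a shortest permutation outside $\C$ has length $L\ge3$. Then some instance with $L$ men and $L$ women has no weakly stable matching for $\C$.
\end{lemma}

\begin{proof}
Take a perfect matching $A$ of $L$ men and $L$ women whose pattern is not in $\C$, and name its edges $a_t=(p_t,q_t)$, $1\le t\le L$, where $p_t$ is the man. The lists are as follows, with the best choice first and $1<t<L$.
\[
\begin{array}{ll@{\qquad\qquad}ll}
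p_1: & q_L,\ q_1,\ q_2 & q_1: & p_1\\
p_t: & q_t,\ q_{t+1} & q_t: & p_{t-1},\ p_t\\
p_L: & q_L & q_L: & p_{L-1},\ p_L,\ p_1
\end{array}
\]
Every edge $(p_s,q_t)$ has $s\le t$, so $A$ is the only perfect matching. By the choice of $L$, all other matchings are allowed. The matching $A$ is stable, because $p_t$ prefers $q_t$ to $q_{t+1}$ for every $t<L$, and $q_L$ prefers $p_L$ to $p_1$. Since all stable matchings have the same size, $A$ is the only one.

Let $M\ne A$ be a matching, and let $e$ block it. If $M\oplus e\ne A$, then $M$ is not weakly stable. Otherwise $M\oplus e$ has more edges than $M$, so no edge was deleted and $M=A\setminus\{a_t\}$ for some $t$. Put $f=(p_t,q_{t+1})$ if $t<L$, and $f=(p_1,q_L)$ if $t=L$. Then $f$ blocks $M$, and $M\oplus f$ is allowed because $f\notin A$.
\end{proof}

\begin{lemma}\label{lem:class2}
Let $\C$ consist of the increasing permutations of length at most $r$, where $r\ge1$. Then some instance has no weakly stable matching for $\C$.
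\end{lemma}

\begin{proof}
Take $r+1$ men and $r+1$ women. Put $s(t)=t+1$ for $t\le r$, and $s(r+1)=r$. The list of $m_t$ is $w_t,w_{s(t)}$, and each $w_t$ ranks $m_t$ last among the men who list her. The edge $a_t=(m_t,w_t)$ crosses no edge of the instance.

An allowed matching $M$ leaves some woman $w_t$ unmatched, so $a_t$ blocks it. If $|M|<r$ or $m_t$ is matched, then $M\oplus a_t$ is allowed. Otherwise $M$ matches everyone except $m_t$ and $w_t$ without crossings, so $M=\{a_i:i\ne t\}$. Then $f=(m_t,w_{s(t)})$ blocks $M$, and $M\oplus f$ is noncrossing and has $r$ edges.
\end{proof}

If $\C$ contains both permutations of length two but is not the class of all permutations, then Lemma \ref{lem:class1} applies. If $\C$ omits $21$, then all its members are increasing. In that case either Lemma \ref{lem:class2} applies, or $\C$ is the class of all increasing permutations and a WSNM is weakly stable for it. If $\C$ omits $12$, then reversing the order of the women gives the previous case. We have proved the following theorem.

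\begin{theorem}\label{thm:class}
Every instance with strict, possibly incomplete lists has a weakly stable matching for a class $\C$ if and only if $\C$ is the class of all permutations, of all increasing permutations, or of all decreasing permutations.
\end{theorem}

\begin{example}
Lemma \ref{lem:class1} gives the following instance with no weakly stable matching in two layers.
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_1: & w_1,\ w_3,\ w_2 & w_1: & m_2,\ m_3,\ m_1\\
m_2: & w_2,\ w_1 & w_2: & m_1,\ m_2\\
m_3: & w_1 & w_3: & m_1
\end{array}
\]
\end{example}

\section{The Number of Layers}
Lemma \ref{lem:class1} shows that a $k$-stable matching may need $k+1$ layers when $k\ge2$. We now determine the worst case.

\subsection{Upper Bound}
\begin{lemma}\label{lem:upper}
For every $k\ge1$, every instance has a $k$-stable matching of width at most $2k$, and one can be found in $O(n^2)$ time.
\end{lemma}

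\begin{proof}
Let $S$ be a stable matching. For $e\in S$, let $\alpha(e)$ be the width of $\{f\in S:f\prec e\}$, and let $\beta(e)$ be the width of $\{f\in S:e\prec f\}$. These are lengths of longest chains, so they can all be computed in $O(n^2)$ time. Put
\[
M=\{e\in S:\ \alpha(e)<k\ \text{ or }\ \beta(e)<k\}.
\]
The edges of a twist in $S$ have distinct values of $\alpha$ and distinct values of $\beta$, so $M$ has width at most $2k$.

Let $e\in S\setminus M$. The first $k$ edges of a longest chain preceding $e$ have $\alpha=0,\dots,k-1$, so they are in $M$. Thus $M$ has a twist of size $k$ preceding $e$. Symmetrically, it has one following $e$.

Suppose that $b$ blocks $M$. Since $b$ does not block $S$, it has an endpoint in common with some $e\in S\setminus M$, possibly with $b=e$. Write $b=(m_i,w_x)$ and $e=(m_j,w_y)$. As $i=j$ or $x=y$, one of the following cases holds.

\textbf{Case 1:} $i\ge j$ and $x\le y$. Every edge preceding $e$ also precedes $b$.

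\textbf{Case 2:} $i\le j$ and $x\ge y$. Every edge following $e$ also follows $b$.

In both cases $b$ has depth at least $k$.
\end{proof}

\subsection{Outline of the Lower Bound}
We take a twist of $2k$ edges and connect its edges by paths, so that giving up one of them forces us to give up all of them. Once they are all gone, one of them blocks the matching and has depth at most one.

The difficulty is that a $k$-stable matching may ignore any edge of depth $k$, including the edges of the connecting paths. We therefore lead each path away from the twist in a direction in which it crosses at most $k-1$ edges of the twist. We also arrange the paths so that they create no new twist of size three among themselves.

\subsection{Observations}\label{sec:obs}
Suppose that the people are divided into \textit{levels} numbered by integers, with smaller numbers lying higher on both lines. The men of a level form a \textit{block}, and so do its women. Suppose also that each edge either joins consecutive levels or is \textit{flat}, meaning that it joins the top person of one block to the bottom person of the other block of the same level.

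We divide the edges into \textit{bundles}, each with a direction. The edges between the men of level $l$ and the women of level $l+1$ form a \textit{falling} bundle. The edges between the men of level $l+1$ and the women of level $l$ form a \textit{rising} bundle. A flat edge is a bundle by itself. It is falling if it joins the top man to the bottom woman, and rising otherwise.

Finally, some disjoint pairs of consecutive levels are designated as \textit{stages}. The two bundles between the levels of a stage are \textit{stage bundles}, and their edges are \textit{stage edges}.

\begin{definition}
An instance arranged in this way is \textit{leveled} if each level has at most one flat edge, no level of a stage has a flat edge, and every bundle other than a stage bundle is noncrossing.
\end{definition}

Turning both lines upside down preserves crossings, and it keeps an instance leveled.

\begin{lemma}\label{lem:level}
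The following hold in a leveled instance.
\begin{enumerate}[label=(\alph*)]
\item Two crossing edges have endpoints in a common level. A twist meets at most one falling bundle and at most one rising bundle.
\item Suppose that $e$ is not a stage edge, and that $X$ is a twist of at least two edges, all crossing $e$. Then $X$ lies in one stage bundle, whose direction is opposite to that of $e$. Moreover, one of the two blocks joined by this bundle contains an endpoint of $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If two edges have no common level, then one lies entirely above the other. It remains to show that edges in different falling bundles do not cross; the rising case follows by exchanging the genders. This is immediate if both edges are flat or neither is. Let $f$ be a falling flat edge in level $l$, and let $e$ join a man of level $l'$ to a woman of level $l'+1$. If $l'\ge l$, then neither endpoint of $e$ is above the corresponding endpoint of $f$, since $f$ uses the top man of level $l$. If $l'<l$, then neither is below it, since $f$ uses the bottom woman of level $l$.

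(b) The set $X\cup\{e\}$ is a twist, and the bundle of $e$ is noncrossing. By (a), $X$ lies in one bundle $B$ of the opposite direction. Since $|X|\ge2$, this is a stage bundle. It has a level in common with $e$, so $e$ is not flat. They have only one common level, because $e$ is not a stage edge. Suppose that $e$ is falling, with its man in level $l$ and its woman in level $l+1$. Then $B$ joins the men of level $l$ to the women of level $l-1$, or the men of level $l+2$ to the women of level $l+1$. In both cases one of its blocks contains an endpoint of $e$. The rising case is symmetric.
\end{proof}

A \textit{wire} from $v_0$ to $v_h$ is a path $v_0,v_1,\dots,v_h$ with $h$ odd, such that $v_1,\dots,v_{h-1}$ have no other edges, $v_0$ ranks $v_1$ last, and $v_i$ ranks $v_{i-1}$ first for $1\le i\le h$. The wire is \textit{on} in a matching if exactly its first, third, \dots, last edges are used. It is \textit{off} if exactly its other edges are used.

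\begin{lemma}\label{lem:wire}
No edge of a wire blocks a matching $M$ if and only if $v_0$ is matched and the wire is on or off.
\end{lemma}

\begin{proof}
If $v_i$ is unmatched and $i<h$, then the edge $v_iv_{i+1}$ blocks $M$. So if no edge of the wire blocks $M$, then $v_0,\dots,v_{h-1}$ are all matched, and the edges of the wire are alternately in and out of $M$. Conversely, suppose that $v_0$ is matched and the wire is on or off. If $v_iv_{i+1}\notin M$, then $v_i$ has a partner whom he or she prefers to $v_{i+1}$.
\end{proof}

\subsection{Construction}
Fix $k\ge2$. We construct a leveled instance $I_k$ with one stage, formed by levels $0$ and $1$. These levels contain the following people, listed from top to bottom.
\[
\begin{array}{c|l|l}
\text{level} & \text{men} & \text{women}\\ \hline
0 & p_1,\ p_3,\ \dots,\ p_{2k-1} & q_{2k},\ \dots,\ q_4,\ q_2\\
1 & p_2,\ p_4,\ \dots,\ p_{2k} & q_{2k-1},\ \dots,\ q_3,\ q_1
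\end{array}
\]
The stage edges are $a_t=(p_t,q_t)$ for $1\le t\le2k$, and they form a twist. Each stage bundle has exactly $k$ edges, which cover both of its blocks.

For each $t<2k$, add a wire $P_t$ from $p_t$ to $q_{t+1}$ and a wire $Q_t$ from $q_{t+1}$ to $p_t$. This determines all the lists. In terms of edges and wires, $p_t$ has the order $Q_t,a_t,P_t$, and $q_{t+1}$ has the order $P_t,a_{t+1},Q_t$. The only edge at $q_1$ is $a_1$, and the only edge at $p_{2k}$ is $a_{2k}$.

We now place the wires. Give $P_t$ the \textit{height} $2t-1$ and $Q_t$ the height $2t$. Note that $p_t$ and $q_{t+1}$ are in the same level. A wire of height $s$ between them consists of a \textit{$p$-leg} of $s$ edges starting at $p_t$, a \textit{$q$-leg} of $s$ edges starting at $q_{t+1}$, and one edge joining the far ends of the legs. Both legs move away from the stage by one level per edge, upward if $t$ is odd and downward if $t$ is even.

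In each level outside the stage, the people on $p$-legs form one block and the people on $q$-legs form the other. Order the first block from top to bottom by increasing height of the wires, and the second by decreasing height. These orders agree with the orders in levels $0$ and $1$. A bundle that is neither flat nor a stage bundle consists only of edges of $p$-legs or only of edges of $q$-legs, so it is noncrossing.

In the level where the legs of a wire end, that wire has the least height among the wires present. The edge joining its legs is therefore flat. The heights are distinct and positive, so no level has two flat edges and the stage has none. Hence $I_k$ is leveled. It has $O(k^2)$ people, and its lists have length at most three.

\begin{example}
Levels $-2$ to $2$ of $I_2$ are shown below. A person inside a wire is labeled by that wire.
\[
\begin{array}{r|l|l|c}
\text{level} & \text{men} & \text{women} & \text{flat edge}\\ \hline
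-2 & Q_1,\ P_3,\ Q_3 & Q_3,\ P_3,\ Q_1 & Q_1\\
-1 & Q_3,\ P_3,\ Q_1,\ P_1 & P_1,\ Q_1,\ P_3,\ Q_3 & P_1\\
0 & p_1,\ p_3 & q_4,\ q_2 & \\
1 & p_2,\ p_4 & q_3,\ q_1 & \\
2 & Q_2,\ P_2 & P_2,\ Q_2 &
\end{array}
\]
\end{example}

In Section \ref{sec:np} we will also need a variant of $I_k$. A \textit{trap} is $I_k$ together with one more wire, its \textit{tail}, from a new woman $z$ to $p_{2k}$. The tail has $4k-1$ edges and is placed as a downward $p$-leg of height $4k-1$. It reaches lower than all other wires, so $z$ is alone in the last level. A trap is again leveled.

A leveled instance \textit{contains a trap} if some of its consecutive levels form a trap, possibly upside down, no other stage meets these levels, and $z$ is the only person in them with further edges. She still ranks the tail last.

\subsection{Proof of the Lower Bound}
\begin{lemma}\label{lem:trap}
Let $k\ge2$. Every $k$-stable matching of $I_k$ contains $a_1,\dots,a_{2k}$. In an instance that contains a trap, every $k$-stable matching contains the edges $a_1,\dots,a_{2k}$ of that trap or has its tail on.
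\end{lemma}

\begin{proof}
Let $M$ be $k$-stable, and let $e$ be an edge of some $P_t$, some $Q_t$, or the tail. Suppose that a twist of $k$ edges crosses $e$. By Lemma \ref{lem:level}(b), this twist is a whole stage bundle of $I_k$, and one of the blocks covered by that bundle contains an endpoint of $e$. Then an edge of the twist has an endpoint in common with $e$, so it does not cross $e$, a contradiction. Hence $e$ has depth less than $k$, and it does not block $M$.

By Lemma \ref{lem:wire}, each of these wires is on or off, and $p_t$ and $q_{t+1}$ are matched for every $t<2k$. Assume that the tail, if there is one, is off. For $t<2k$ we have
\[
a_t\notin M\iff P_t\text{ or }Q_t\text{ is on}\iff a_{t+1}\notin M.
\]
So $M$ contains all of $a_1,\dots,a_{2k}$ or none of them.

Suppose that it contains none. Then $q_1$ and $p_{2k}$ are unmatched, and exactly one of $P_t$ and $Q_t$ is on for each $t<2k$. Let $t$ be the least index for which $P_t$ is on, and let $t=2k$ if there is no such index. The man $p_t$ is unmatched or matched through $P_t$. The woman $q_t$ is unmatched or matched through $Q_{t-1}$. Both prefer $a_t$, so $a_t$ blocks $M$.

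Consider a twist in $M$ whose edges all cross $a_t$. Neither bundle of the stage of $a_t$ has an edge in $M$. By Lemma \ref{lem:level}(a), the twist lies in a single other bundle, which has a level in common with $a_t$. Since stages are disjoint, this is not a stage bundle, so it is noncrossing. Thus $a_t$ has depth at most $1<k$, contradicting the $k$-stability of $M$.
\end{proof}

The edges $a_1,\dots,a_{2k}$ form a twist, so Lemmas \ref{lem:upper} and \ref{lem:trap} give the following theorem.

\begin{theorem}\label{thm:layers}
For every $k\ge1$, every instance with strict, possibly incomplete lists has a $k$-stable matching of width at most $2k$, and one can be found in $O(n^2)$ time. For every $k\ge2$, there is an instance with $O(k^2)$ people and lists of length at most three in which every $k$-stable matching has width at least $2k$.
\end{theorem}

\begin{remark}
The assumption $k\ge2$ is needed because the wires cross one another. For $k=1$ a single crossing already lets a matching ignore an edge of a wire, and the lower bound is false by \cite{ri}.
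\end{remark}

\section{NP-Completeness}\label{sec:np}
\subsection{Outline}
Fix $k\ge2$ and $k\le K\le2k-1$. We show that it is NP-complete to decide whether an instance has a $k$-stable matching of width at most $K$. The problem is in NP, since widths and depths are lengths of longest chains.

We first turn a 3SAT formula into a network that has a noncrossing system of paths exactly when the formula is satisfiable. Each step of the network then becomes a stage of a leveled instance. Two traps force the matching to contain a system of paths. They also force it to contain $K-1$ \textit{guards} in each stage, which leave only one layer for the paths.

\subsection{The Network}
Let the formula have variables $x_1,\dots,x_\nu$ and clauses $C_1,\dots,C_c$. Put $N=2\nu$ and $T=2c+2$, and number the literals by $\ell_{2j-1}=x_j$ and $\ell_{2j}=\neg x_j$. For $0\le r\le c$, $1\le i\le N$, and $v\in\{0,1\}$, define a nonempty set $\Delta_r(i,v)$ of \textit{displacements} as follows.
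\begin{itemize}
\item $\Delta_0(i,0)=\{0\}$. The set $\Delta_0(i,1)$ is $\{+1\}$ for odd $i$ and $\{-1\}$ for even $i$.
\item For $r\ge1$, $\Delta_r(i,v)=\{0\}$ if $v=1$ and $\ell_i\in C_r$. Otherwise it is $\{+1\}$ for $i=1$, $\{-1\}$ for $i=N$, and $\{-1,+1\}$ for $1<i<N$.
\end{itemize}

The network has disjoint columns of nodes $V_0,\dots,V_T$. Each even column has a node $(i,v)$ at position $i$ for every $i$ and $v$, except that $(i,0)$ and $(i,1)$ are identified in $V_0$ and in $V_T$. The column $V_{2r+1}$ has a node $(i,v,d)$ at position $i+2d/3$ for every $i$, $v$, and $d\in\Delta_r(i,v)$. This node has an arc from $(i,v)\in V_{2r}$ and an arc to $(i,v)\in V_{2r+2}$.

Each column is ordered from top to bottom by increasing position, with ties broken arbitrarily. Ties occur only between nodes with the same index $i$. Two arcs between the same columns \textit{cross} if their starts and their ends are in strictly opposite orders.

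A node has at most two outgoing arcs. When it has two, we call one of them \textit{preferred}: the arc with $v=1$ for a node in $V_0$, and the arc with $d=-1$ for any other node.

A \textit{routing} consists of one path from $V_0$ to $V_T$ for each index $i$. Path $i$ keeps one value $v_i$ throughout, and it chooses a displacement $d_{r,i}\in\Delta_r(i,v_i)$ for each $r$. For $i<j$, the inequality $i+2d/3>j+2d'/3$ holds exactly when $j=i+1$, $d=+1$, and $d'=-1$. Hence a routing is noncrossing if and only if
\begin{equation}\label{eq:cross}
(d_{r,i},\,d_{r,i+1})\ne(+1,-1)\qquad\text{for all $r$ and all $i<N$.}
\end{equation}

\begin{lemma}\label{lem:net}
If a noncrossing routing exists, then the formula is satisfiable. If the formula is satisfiable, then there is a noncrossing routing such that every unused preferred arc starting at a node of the routing crosses an arc of the routing.
\end{lemma}

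\begin{proof}
Take a noncrossing routing. By \eqref{eq:cross} with $r=0$, we never have $v_{2j-1}=v_{2j}=1$. So some assignment makes every literal $\ell_i$ with $v_i=1$ true. Suppose that $C_r$ contains no such literal. Then every $d_{r,i}$ is $\pm1$, with $d_{r,1}=+1$ and $d_{r,N}=-1$, which contradicts \eqref{eq:cross}. Hence the assignment satisfies the formula.

Conversely, let $v_i$ be the value of $\ell_i$ in a satisfying assignment. This determines $d_{0,i}$. For $r\ge1$, let $i_r$ be the least index of a true literal in $C_r$. Put $d_{r,i}=0$ if $\ell_i$ is a true literal in $C_r$, put $d_{r,i}=+1$ if $i<i_r$, and put $d_{r,i}=-1$ otherwise. These displacements are available and satisfy \eqref{eq:cross}.

If path $i$ does not use its preferred arc from $V_0$, then $v_i=0$. The path of the opposite literal then uses its own preferred arc, and these two arcs cross. If path $i$ does not use a preferred arc from its node in $V_{2r}$, where $r\ge1$, then $1<i<i_r$. Thus $d_{r,i-1}=+1$, and the unused arc crosses path $i-1$.
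\end{proof}

\subsection{Construction}
Put $g=K-k+1$, so that $1\le g\le k$. For $1\le t\le T$, levels $2t-1$ and $2t$ form \textit{stage $t$}. The instance has four parts.

\textbf{Rising stage bundles.} Add $k-2$ new nodes to each column, at the top of the even columns and at the bottom of the odd columns. Join the new nodes of consecutive columns by $k-2$ pairwise crossing arcs, called \textit{inner guards}. Each of them also crosses every original arc between the same columns.

Level $2t-1$ has a woman $w(u)$ for each $u\in V_{t-1}$, and level $2t$ has a man $m(u)$ for each $u\in V_t$, in the order of these enlarged columns. We identify an arc from $u$ to $u'$ with the edge $(m(u'),w(u))$. Two arcs of a stage cross exactly when the corresponding edges do.

\textbf{Falling stage bundles.} Level $2t-1$ has $g$ men, and level $2t$ has $g$ women. Join them by $g$ pairwise crossing edges, called \textit{outer guards}. Each of them crosses every rising edge of its stage. Thus the guards of a stage form a twist of size $g+k-2=K-1$, and all of them cross every original arc of that stage.

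\textbf{Traps.} Place a trap above level $1$, with its woman $z$ in level $0$. Place an upside-down trap below level $2T$, with its corresponding woman $z'$ in level $2T+1$.

\textbf{Connectors.} The \textit{falling connectors} join $m(u)$ to $w(u)$ for each $u\in V_t$ with $0<t<T$, and join every man of level $2T$ to $z'$. The \textit{rising connectors} join the $j$th man of level $2t+1$ to the $j$th woman of level $2t$ for $1\le j\le g$ and $0<t<T$, and join every man of level $1$ to $z$.

\medskip
Every man in levels $1,\dots,2T$ has exactly one connector, and he ranks it last. Every woman in these levels has at most one connector, and she ranks it first. A woman with two arcs ranks the preferred arc above the other. The women $z$ and $z'$ rank their tails last. All remaining choices are arbitrary.

The connectors form noncrossing bundles. Hence the instance is leveled and contains two traps. It can be built in polynomial time.

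\subsection{Proof of Correctness}
\begin{lemma}\label{lem:sound}
If the instance has a $k$-stable matching $M$ of width at most $K$, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Since $K<2k$, Lemma \ref{lem:trap} shows that both tails are on. So the woman of any connector outside $M$ prefers that connector to her situation in $M$. The connector then blocks $M$ if its man is unmatched, which gives the following property.
\begin{itemize}
\item[($*$)] If a connector is not in $M$ and has depth less than $k$, then its man is matched by a stage edge.
\end{itemize}

First consider a rising connector $e$. By Lemma \ref{lem:level}(b), a twist of $k$ edges crossing $e$ would consist of outer guards of one stage, and some outer guard of that stage would have an endpoint in common with $e$. This is impossible, since $g\le k$. Hence ($*$) applies to every rising connector outside $M$.

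The connectors at $z$ are not in $M$, so all outer guards of stage $1$ are in $M$. If all outer guards of a stage $t<T$ are in $M$, then the connectors at the women of level $2t$ are not, so all outer guards of stage $t+1$ are in $M$. By induction, $M$ contains every outer guard.

It follows that the rising edges of $M$ in each of the stages $1,\dots,T$ have width at most $K-g=k-1$. By Lemma \ref{lem:level}(b), every falling connector has depth less than $k$ as well.

The connectors at $z'$ are not in $M$, so by ($*$) every node of $V_T$ is the end of an arc in $M$. If an arc in $M$ starts at a node $u\notin V_0$, then $(m(u),w(u))\notin M$, so by ($*$) an arc in $M$ ends at $u$. We can therefore follow arcs of $M$ backward from every node of $V_T$ to $V_0$. The paths from the added nodes contain all inner guards, and the paths from the original nodes form a routing.

Two crossing arcs of this routing would form a twist of size $K+1$ with the guards of their stage. So the routing is noncrossing, and the formula is satisfiable by Lemma \ref{lem:net}.
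\end{proof}

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then the instance has a $k$-stable matching of width at most $K$.
\end{lemma}

\begin{proof}
Take the routing given by Lemma \ref{lem:net}. It visits every original node of $V_0$ and $V_T$. Let $M$ contain the arcs of the routing, all guards, and the connector $(m(u),w(u))$ for each original node $u$ that the routing does not visit. In both traps, turn the tail and every $Q_t$ on, and turn every $P_t$ off. These edges form a matching, which contains none of the edges $a_t$.

The edges of $M$ in a falling bundle have width at most $g$. Those in a rising bundle have width at most $k-1$, because the routing is noncrossing. By Lemma \ref{lem:level}(a), $M$ has width at most $g+k-1=K$. Now consider an edge $e\notin M$.

\textbf{Case 1:} $e$ lies in a trap.

Every $p_t$ has his first choice, so no $a_t$ blocks $M$. No edge of a wire blocks $M$, by Lemma \ref{lem:wire}.

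\textbf{Case 2:} $e$ is a connector.

Its man is matched and ranks $e$ last, so $e$ does not block $M$.

\textbf{Case 3:} $e$ is an original arc starting at a node $u$.

If the routing does not visit $u$, then $w(u)$ has her first choice. Otherwise $e$ can block $M$ only if it is the preferred arc at $u$. In that case it crosses an arc of the routing, as well as the $K-1$ guards of its stage. These edges form a twist, so $e$ has depth at least $K\ge k$.

Therefore $M$ is $k$-stable.
\end{proof}

Lemmas \ref{lem:sound} and \ref{lem:complete} complete the reduction. Together with Lemma \ref{lem:upper} and the result of \cite{ri} for $k=1$, they settle every case with $K\ge k$.

\begin{theorem}\label{thm:np}
Fix integers $K\ge k\ge1$, and consider instances with strict, possibly incomplete lists. If $k=1$ or $K\ge2k$, then a $k$-stable matching of width at most $K$ always exists and can be found in $O(n^2)$ time. In every other case, deciding whether one exists is NP-complete. In particular, for every fixed $k\ge2$, deciding whether there is a weakly stable matching with $k$ layers is NP-complete.
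\end{theorem}

\section{Discussion}
We have shown that the existence theorem for WSNMs extends to no permutation class strictly between the increasing permutations and all permutations. For $k\ge2$, guaranteeing a $k$-stable matching takes exactly $2k$ layers, and with any fixed number of layers from $k$ to $2k-1$ the existence problem is NP-complete.

Our constructions use incomplete lists, and we have not determined the number of layers needed when all lists are complete. We have also not treated $K<k$. In that range a $k$-stable matching of width at most $K$ has no blocking pair at all, so the question is whether some stable matching fits in $K$ layers. Hamada et al. \cite{hamada} solved it for $K=1$.

Another question concerns the number of crossings per edge. Theorem \ref{thm:class} rules out an existence theorem for any fixed positive bound, and the matching of Lemma \ref{lem:upper} may have an edge that is crossed many times. It would be interesting to know whether there is always a matching in which every blocking pair crosses at least $k$ edges, while the number of crossings on each matched edge is bounded by a function of $k$.

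\begin{thebibliography}{99}
\bibitem{altinel} \.I. K. Alt\i nel, N. Aras, Z. \c{S}uvak, and Z. C. Ta\c{s}k\i n. Minimum cost noncrossing flow problem on layered networks. \textit{Discrete Applied Mathematics}, 261:2--21, 2019.
\bibitem{dpw} V. Dujmovi\'c, A. P\'or, and D. R. Wood. Track layouts of graphs. \textit{Discrete Mathematics and Theoretical Computer Science}, 6(2):497--522, 2004.
\bibitem{gale} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \textit{American Mathematical Monthly}, 69:9--15, 1962.
\bibitem{gale2} D. Gale and M. Sotomayor. Some remarks on the stable matching problem. \textit{Discrete Applied Mathematics}, 11(3):223--232, 1985.
\bibitem{gusfield} D. Gusfield and R. W. Irving. \textit{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{hamada} K. Hamada, S. Miyazaki, and K. Okamoto. Strongly stable and maximum weakly stable noncrossing matchings. \textit{Algorithmica}, 83, 2021. arXiv:2001.08468.
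\bibitem{heath} L. S. Heath and A. L. Rosenberg. Laying out graphs using queues. \textit{SIAM Journal on Computing}, 21(5):927--958, 1992.
\bibitem{kamada} Y. Kamada and F. Kojima. Stability concepts in matching under distributional constraints. \textit{Journal of Economic Theory}, 168:107--142, 2017.
\bibitem{kawase} Y. Kawase and A. Iwasaki. Near-feasible stable matchings with budget constraints. In \textit{Proceedings of IJCAI}, 2017. arXiv:1705.07643.
\bibitem{mirsky} L. Mirsky. A dual of Dilworth's decomposition theorem. \textit{American Mathematical Monthly}, 78(8):876--877, 1971.
\bibitem{nguyen} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \textit{American Economic Review}, 108(11):3154--3169, 2018.
\bibitem{ri} S. Ruangwises and T. Itoh. Stable noncrossing matchings. In \textit{Proceedings of IWOCA}, LNCS 11638, pages 405--416, 2019. arXiv:1903.02185.
\end{thebibliography}

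\end{document}
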